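# FINITE DETERMINACY OF ALMOST SURE CONVERGENCE OF THE SAA METHOD FOR SMOOTH STOCHASTIC COMPLEMENTARITY PROBLEMS WITH NONDEGENERATE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when a solution of a smooth stochastic vertical complementarity problem, or more generally of a stochastic inclusion with semialgebraic graph, is an almost sure limit of exact solutions of its sample average approximation (SAA). The random mapping is assumed to have square integrable derivatives, a nonsingular covariance at the solution, and spread-out Taylor coefficients. Suppose the residual grows at least like the $p$th power of the distance to the solution. We give a necessary and sufficient condition for almost sure convergence in which the random mapping enters only through the Taylor polynomial of order $\lfloor 3p\rfloor$ of its mean and the linear span of its centered Taylor polynomials of order $\lfloor 2p\rfloor$. In this class of inclusions, neither order can be lowered for any rational $p\ge1$. For $p=1$, third derivatives can therefore matter and fourth derivatives cannot, while convergence in probability is decided at first order. A version for convergence at a prescribed polynomial rate holds at every solution, isolated or not.

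**AMS Subject Classification:** 90C15, 90C33, 60F15, 14P10

**Key Words:** sample average approximation, stochastic vertical complementarity problem, almost sure convergence, finite determinacy, semialgebraic set

## 1. Introduction

This paper studies the stochastic vertical complementarity problem

$$\min\{\mathbb E[F_1(x,\xi)],\ \mathbb E[F_2(x,\xi)],\ x\}=0, \tag{1}$$

where $\xi$ is a random vector on a complete probability space, $F_i(\cdot,\xi):\mathbb R^n\to\mathbb R^n$ is smooth, and the minimum is componentwise. For $F_i(x,\xi)=M_i(\xi)x+q_i(\xi)$ this is the stochastic extended vertical linear complementarity problem (SEVLCP) of Zhang, Shan and Chi [1]. We treat (1) as a case of

$$(x,f(x))\in\Gamma,\qquad f(x)=\mathbb E[F(x,\xi)], \tag{2}$$

where $\Gamma\subset\mathbb R^n\times\mathbb R^m$ is an arbitrary semialgebraic set. For (1), take $F=(F_1,F_2)$ and $\Gamma=\{(x,y_1,y_2):\min\{y_1,y_2,x\}=0\}$. The form (2) also covers equations, conic complementarity problems and variational inequalities over semialgebraic sets. Deterministic polynomial components of a model can be absorbed into $\Gamma$.

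Given an independent identically distributed sample $\xi^1,\xi^2,\dots$, the SAA problem is

$$(x,f_N(x))\in\Gamma,\qquad f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi^i). \tag{3}$$

Let $\bar x$ solve (2). The basic question is whether, with probability one (w.p.1), problem (3) has solutions $x_N$ for all large $N$ with $x_N\to\bar x$.

The usual sufficient conditions make $\bar x$ survive every small perturbation. They include subinvertibility [2], coherent orientation [3], strong regularity [4, 5] and nonzero degree [6]. Positive definiteness of the $M_i(\xi)$ is proposed in [1], but it is not sufficient (Example 1). Other work relaxes the sampled equations [7], or uses o-minimality to bound sampling errors in minimization problems [8]. To our knowledge, no published result characterizes almost sure convergence for smooth problems at degenerate solutions.

We obtain such a characterization under smoothness and two nondegeneracy assumptions on the noise (Assumptions 1–3).

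- For any solution $\bar x$ and rational $\gamma\in(0,1/2)$, eventual solvability of (3) within distance $N^{-\gamma}$ of $\bar x$ has probability zero or one. An explicit test decides which. It uses the Taylor polynomial of $f$ of order $\lfloor 3/(2\gamma)\rfloor$ and the span of the noise up to order $\lfloor1/\gamma\rfloor$ (Theorem 6).
- Under a growth condition of order $p$, the test decides almost sure convergence itself, with orders $\lfloor3p\rfloor$ and $\lfloor2p\rfloor$. Convergence in probability needs only order $\lfloor p\rfloor$ (Theorem 7).
- If the assumptions hold to all orders, the best almost sure rate exponent in $[0,1/2]$ is a deterministic rational number (Corollary 8).
- The orders $\lfloor3p\rfloor$ and $\lfloor2p\rfloor$ are optimal for (2) when $p$ is rational. If either noise assumption is dropped, even the whole Taylor series may fail to decide convergence (Examples 3 and 4).

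The deterministic prototype is the theory of sufficient jets, where a growth exponent tells which Taylor polynomial determines a zero set [9]. The factor three comes from requiring solvability at every large sample size. Our reduction to polynomials adapts the fixed point argument of [1, 2, 3], with the local inverse replaced by a semialgebraic selection that may be discontinuous. The random walk lemma that we need belongs to the tradition of Wiener's test [10], whose independence of the step distribution for lattice walks is due to Uchiyama [11]. For potential theory and volumes of subanalytic sets, see [12] and [13].

Section 2 contains the theorems and their proofs. Section 3 gives the examples.

We write $B(x,\delta)$ for the closed ball, $\operatorname{vol}$ for Lebesgue measure, and $c,C$ for positive constants that may change from line to line. The Taylor polynomial of order $j$ of $g$ at $\bar x$, in the variable $u=x-\bar x$, is $T^jg$. We set $\dim\emptyset=-\infty$ and $\operatorname{dist}(x,\emptyset)=\infty$. A family $(A_t)$ is semialgebraic if $\{(t,v):v\in A_t\}$ is. We use quantifier elimination, semialgebraic choice and cell decomposition [14, 15], together with two further facts.

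**(S1)** A semialgebraic function of $t\ge1$ is eventually zero or asymptotic to $at^\beta$ with $a\neq0$ and $\beta$ rational [15].

**(S2)** If $(Z_t)$ is a semialgebraic family in $\mathbb R^d$ with $\dim Z_t\le d-j$, then
$$\operatorname{vol}\{v\in B(0,R):\operatorname{dist}(v,Z_t)\le\varepsilon\}\le C\varepsilon^jR^{d-j}\qquad(0<\varepsilon\le R),$$
with $C$ independent of $t,\varepsilon,R$ [16, Chapter 5].

**Definition 1.** The *critical set* of a semialgebraic family $(A_t)_{t\ge1}$ in a Euclidean space is
$$V=\Big\{v:\ \liminf_{t\to\infty}\,t\operatorname{vol}(A_t\cap B(v,\delta))>0\ \text{ for every }\delta>0\Big\}.$$

## 2. Main Results

Fix a solution $\bar x$ of (2) and a rational $\gamma\in(0,1/2)$, and put
$$k=\lfloor 3/(2\gamma)\rfloor,\qquad l=\lfloor1/\gamma\rfloor .$$
The proofs use only $l\le k$, $\gamma(k+1)>3/2$ and $\gamma(l+1)>1$.

**Assumption 1.** $F$ is measurable, $F(\cdot,\xi)$ is $C^{k+1}$ on a fixed open ball $U$ around $\bar x$, and $\mathbb E\sup_{x\in U}\|D_x^jF(x,\xi)\|^2<\infty$ for $0\le j\le k+1$.

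Let $Y=T^lF(\cdot,\xi)-T^lf$. This random polynomial is centered and square integrable. Let $L$ be the smallest linear space that contains $Y$ w.p.1, equivalently the range of its covariance. Put $d=\dim L$ and fix orthonormal coordinates on $L$. With $Y_i$ corresponding to $\xi^i$, write
$$S_N=Y_1+\dots+Y_N,\qquad W_N=S_N/\sqrt N.$$

**Assumption 2.** The covariance matrix of $F(\bar x,\xi)$ is nonsingular.

**Assumption 3.** $Y$ is spread out: for some $N_0$, the law of $S_{N_0}$ is not singular with respect to Lebesgue measure on $L$.

Assumption 3 holds, for instance, if $\xi$ has a density on a connected open set $\Xi$ on which $Y$ is analytic in $\xi$. Indeed, $Y(\Xi)\subset L$, and the ranges of the derivatives of $Y$ span $L$, because a linear functional that is constant on $Y(\Xi)$ equals its mean, zero. The sum map $\Xi^d\to L$ therefore has full rank somewhere, hence almost everywhere, and $S_d$ has a density.

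We begin with three lemmas. The first replaces volume by a semialgebraic quantity. For a bounded semialgebraic $E\subset\mathbb R$, let $\nu(E)$ be its length. In higher dimensions, let $E_x$ be the slice with first coordinate $x$, and define recursively
$$\nu(E)=\sup_{s>0}\ s\cdot\operatorname{length}\{x:\nu(E_x)>s\}.$$

**Lemma 2.** *The function $\nu$ is monotone under inclusion and is semialgebraic along semialgebraic families of bounded sets. For $\theta\in(0,1)$, $R\ge1$ and semialgebraic $E\subset B(0,R)\subset\mathbb R^d$,*
$$\nu(E)\le\operatorname{vol}(E)\le C_{d,\theta}R^d\,\nu(E)^\theta .$$

*Proof.* In a semialgebraic family of subsets of the line, each set consists of a bounded number of intervals whose endpoints depend semialgebraically on the parameter. The first assertion follows by induction. The lower bound follows by induction from Fubini's theorem and Markov's inequality.

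By monotonicity, it suffices to prove the upper bound for $E$ in a cube of side one. It is clear for $d=1$, and inductively
$$\operatorname{vol}(E)\le C\int\nu(E_x)^\theta dx\le C\int_0^\infty\theta s^{\theta-1}\min\{1,\nu(E)/s\}\,ds=\frac{C\,\nu(E)^\theta}{1-\theta}.\qquad\square$$

**Lemma 3.** *Suppose Assumptions 1–3 hold. Split the coordinates of $L$ as $(y,z)$ with $z\in\mathbb R^q$, $1\le q\le d$. There are $C>0$ and $\rho\in(0,1)$ such that, for all $N\ge1$ and Borel $\varphi\ge0$,*
$$\mathbb E\varphi(S_N)\le CN^{-q/2}\sup_y\int\varphi(y,z)\,dz+C\rho^N\sup\varphi. \tag{4}$$
*In particular, for Borel $E\subset L$,*
$$\mathbb P(W_N\in E)\le C\operatorname{vol}(E)+C\rho^N. \tag{5}$$
*For each $R$ there is $c_R>0$ such that, for all large $N$ and all Borel $E\subset B(0,R)$,*
$$\mathbb P(W_N\in E)\ge c_R\operatorname{vol}(E). \tag{6}$$

*Proof.* The law of $S_{N_0}$ dominates a nonzero measure with bounded density. The convolution square of that density is continuous, so the law of $S_{2N_0}$ dominates $a$ times the uniform law on a coordinate cube, for some $a\in(0,1)$.

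Decomposing each block of $2N_0$ steps accordingly, we represent $S_N$ in law as $U_1+\dots+U_J+S'$. Here $J$ is binomial with parameters $\lfloor N/(2N_0)\rfloor$ and $a$, and the $U_i$ are independent, uniform on the cube and independent of $(J,S')$. For suitable $c$ and $\rho$ we have $\mathbb P(J<cN)\le C\rho^N$.

Condition on $(J,S')$ with $J\ge cN$. The coordinates of $U_1+\dots+U_J$ are independent, and by the local limit theorem [17, XV.5] each has density at most $CN^{-1/2}$. Integrating first in $z$ gives (4). The case $q=d$ gives (5).

For fixed $K$ and large $N$, the same theorem bounds the density of $U_1+\dots+U_J$ below by $c_KN^{-d/2}$ within distance $K\sqrt N$ of its mean. Moreover, $\mathbb E[S_N\mid J,S']$ has second moment $O(N)$, so its norm is at most $C\sqrt N$ with probability at least $3/4$. Taking $K=R+C$ proves (6). $\square$

Put $e=\max\{d-2,0\}$. When $e=0$, the space $\mathbb R^e$ is a point of mass one.

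**Lemma 4.** *Suppose Assumptions 1–3 hold, and let $(A_t)_{t\geq 1}$ be a semialgebraic family in $L$. Its critical set $V$ is closed and semialgebraic, and the following are equivalent.*

*(a) $\dim V\ge d-2$.*

*(b) There are a splitting $(y,z)$ of the coordinates with $y\in\mathbb R^e$, an open ball $O\subset\mathbb R^e$ and $R,c,t_0>0$ such that the slices $A_{t,y}=\{z:(y,z)\in A_t\cap B(0,R)\}$ satisfy $\nu(A_{t,y})\ge c/t$ for all $y\in O$ and $t\ge t_0$.*

*(c) W.p.1, $W_N\in A_N$ for infinitely many $N$.*

*If these conditions fail, then w.p.1 $W_N\notin A_N$ for all large $N$.*

*Proof.* Let $(E_t)$ be a semialgebraic family in a fixed ball. By (S1), either $\nu(E_t)\ge c/t$ eventually, or $\nu(E_t)\le t^{-1-\eta}$ eventually for some $\eta>0$. By Lemma 2, the first case gives $\operatorname{vol}(E_t)\ge c/t$ and the second gives $\operatorname{vol}(E_t)=o(1/t)$. Thus $\nu$ may replace $\operatorname{vol}$ in Definition 1, and $V$ is semialgebraic. Also, each point outside $V$ has a neighborhood in which $A_t$ has volume $o(1/t)$, so $V$ is closed.

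*Step 1: (a) implies (b).* Choose $R$ and a splitting such that the $y$-projection of $V\cap\{\|v\|<R\}$ contains an open ball $O'$. By the dichotomy above, $O'$ is covered by the semialgebraic sets
$$O_i^+=\{y\in O':\nu(A_{t,y})\ge 1/(it)\text{ for all }t\ge i\},$$
$$O_i^-=\{y\in O':\nu(A_{t,y})\le t^{-1-1/i}\text{ for all }t\ge i\},\qquad i=1,2,\dots$$
One of them has positive measure, hence nonempty interior. If it were some $O_i^-$, Lemma 2 and Fubini's theorem would give a point of $V$ with a neighborhood in which $A_t$ has volume $o(1/t)$. So it is some $O_i^+$, and (b) holds.

*Step 2: (b) implies (c).* For $N\ge t_0$, let $\varphi_N(y,z)=1/\operatorname{vol}(A_{N,y})$ if $y\in O$ and $z\in A_{N,y}$, and let $\varphi_N=0$ elsewhere. Then $\varphi_N\le CN$, $\int\varphi_N\,dz\le1$ and $\int\varphi_N=\operatorname{vol}(O)$. Since $q=d-e\le2$ and $\rho^i\le C/i$, Lemma 3 gives, for large $N$ and $i\ge1$,
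$$c\le\mathbb E\varphi_N(W_N)\le C,\qquad \mathbb E[\varphi_{N+i}(W_{N+i})\mid S_N]\le C\,\frac{N+i}{i}.$$

Let $w_N=1/(N\log N)$. Given a large $M$, choose $M'$ with $1\le\sum_{N=M}^{M'}w_N\le2$, and put
$$X=\sum_{N=M}^{M'}w_N\varphi_N(W_N).$$
Then $\mathbb EX\ge c$ and
$$\mathbb EX^2\le C\sum_{N=M}^{M'}w_N\Big(Nw_N+\sum_{i=1}^{M'-N}\frac1{i\log(N+i)}\Big).$$
In the inner sum, the terms with $i\le N$ contribute at most $(1+\log N)/\log N$. Each remaining term is at most $2w_{N+i}$, so these contribute at most $4$. Hence $\mathbb EX^2\le C$, and
$$\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge c$$
uniformly in $M$. The event in (c) therefore has positive probability. By the Hewitt–Savage zero–one law [17, IV.6] it has probability one.

*Step 3: the case $\dim V\le d-3$.* For $\delta\in(0,1)$ let
$$K_\delta=\{v:\|v\|\le1/\delta,\ \operatorname{dist}(v,V)\ge\delta\}.$$
By compactness, $t\,\nu(A_t\cap K_\delta)\to0$. The function
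$$t(\delta)=\inf\{s\ge1:\ t\,\nu(A_t\cap K_\delta)\le\delta\text{ for all }t>s\}$$
is thus finite and semialgebraic. By (S1), there is $\beta\in(0,1/4]$ with $t(\delta)<\delta^{-1/\beta}$ for small $\delta$. Taking $\delta=N^{-\beta}$ and applying Lemma 2, we obtain for large $N$
$$\operatorname{vol}\{v\in A_N:\|v\|\le\log N,\ \operatorname{dist}(v,V)\ge N^{-\beta}\}\le C(\log N)^dN^{-(1+\beta)\theta}.$$
This is summable for $\theta$ close to one. By the law of the iterated logarithm, w.p.1 $\|W_N\|\le\log N$ eventually. In view of (5) and the Borel–Cantelli lemma, it remains to prove that w.p.1 $\operatorname{dist}(W_N,V)\ge N^{-\beta}$ eventually. We may assume $V\ne\emptyset$.

Let $M=2^j$ be large, and put $\delta=M^{-\beta}$, $R=\log(2M)$ and $h=\lfloor\delta^2M\rfloor$. Let $\tau$ be the first $N\in[M,2M)$ with $\|W_N\|\le R$ and $\operatorname{dist}(W_N,V)\le\delta$, and let $\tau=\infty$ if there is none. On $\{\tau<\infty\}$, for $1\le i\le h$,
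$$\|W_{\tau+i}-W_\tau\|\le\|S_{\tau+i}-S_\tau\|/\sqrt M+R\delta^2 .$$
By the strong Markov property and Chebyshev's inequality, each such $W_{\tau+i}$ lies, with conditional probability at least $1/2$, in
$$E=\{v\in B(0,2R):\operatorname{dist}(v,V)\le C\delta\}.$$
Using (5) and (S2),
$$\frac h2\,\mathbb P(\tau<\infty)\le\sum_{N=M}^{3M}\mathbb P(W_N\in E)\le CM(\delta^3R^d+\rho^M).$$
Thus $\mathbb P(\tau<\infty)\le C(\delta R^d+\delta^{-2}\rho^M)$, which is summable in $j$. This proves the last assertion of the lemma, and with it that (c) implies (a). $\square$

We now compare (3) with a polynomial problem. For $t\ge1$ and a polynomial $v\in L$, consider
$$\big(\bar x+u,\ T^kf(u)+t^{-1/2}v(u)\big)\in\Gamma,\qquad\|u\|\le t^{-\gamma}. \tag{7}$$
From now on, $A_t$ is the set of $v\in L$ for which (7) has no solution $u$, and $V$ is the critical set of this semialgebraic family. Let $\mathcal E_N$ be the event that (3) has a solution in $B(\bar x,N^{-\gamma})$.

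**Theorem 5.** *Suppose Assumptions 1–3 hold. Then w.p.1, for all large $N$, the event $\mathcal E_N$ occurs if and only if $W_N\notin A_N$.*

*Proof.* Define a continuous function $r_N$ by
$$f_N(\bar x+u)=T^kf(u)+N^{-1/2}\big(W_N(u)+r_N(u)\big).$$
By the strong law, the derivatives of $f_N$ of order $k+1$ are w.p.1 eventually bounded on $U$ by a deterministic constant. By the law of the iterated logarithm, the coefficients of $T^k(f_N-f)$ are $o(N^{-1/2}\log N)$. Since $T^l(f_N-f)=N^{-1/2}W_N$, there is a deterministic $\eta>0$ such that w.p.1
$$\sup_{\|u\|\le N^{-\gamma}}\|r_N(u)\|=O\big(N^{1/2-\gamma(k+1)}+N^{-\gamma(l+1)}\log N\big)=o(\varepsilon_N),\qquad\varepsilon_N=N^{-1-\eta}. \tag{8}$$

By Assumption 2, the evaluation $v\mapsto v(0)$ maps $L$ onto $\mathbb R^m$. For small $u$, the evaluation $v\mapsto v(u)$ therefore has a bounded linear right inverse $\Lambda(u):\mathbb R^m\to L$ that is continuous in $u$. Put $\Delta_N(u)=\Lambda(u)r_N(u)$. For large $N$ and $\|u\|\le N^{-\gamma}$, we have $\|\Delta_N(u)\|\le\varepsilon_N$, and
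$$\bar x+u\text{ solves (3)}\iff u\text{ solves (7) with }t=N,\ v=W_N+\Delta_N(u). \tag{9}$$

Choose a semialgebraic map $\sigma$ on $D=\{(t,v):t\geq 1,\ v\notin A_t\}$ such that $\sigma(t,v)$ solves (7). Take a cell decomposition of $\mathbb R\times L$, with $t$ as first coordinate, such that $D$ is a union of cells and $\sigma$ is continuous on each of them. For fixed $t$, the slices of the cells partition $L$. Let $Z_t$ be the union of the slices of dimension less than $d$. All other slices are open. By (S2) and (5),
$$\mathbb P\big(\|W_N\|\le\log N,\ \operatorname{dist}(W_N,Z_N)\le\varepsilon_N\big)\le C\varepsilon_N(\log N)^{d-1}+C\rho^N. \tag{10}$$
This is summable. Hence w.p.1, for all large $N$, the ball $B_N=B(W_N,\varepsilon_N)$ misses $Z_N$. Being connected, it lies in a single open slice.

If $W_N\in A_N$, then $B_N\subset A_N$, and (9) shows that $\mathcal E_N$ fails. If $W_N\notin A_N$, then
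$$v\longmapsto W_N+\Delta_N(\sigma(N,v))$$
is a continuous map of $B_N$ into itself. Brouwer's theorem gives a fixed point $v$, and by (9) the point $\bar x+\sigma(N,v)$ solves (3). $\square$

To treat convergence in probability as well, define $A_t^0\subset\mathbb R^m$ in the same way as $A_t$, with $k$ replaced by $k_0=\lfloor1/(2\gamma)\rfloor$ and $L$ replaced by the constant polynomials.

**Theorem 6.** *Let $\bar x$ be any solution of (2), and suppose Assumptions 1–3 hold.*

*(i) If $\dim V\le d-3$, then w.p.1 problem (3) has a solution in $B(\bar x,N^{-\gamma})$ for all large $N$. Otherwise, w.p.1 it has no such solution for infinitely many $N$. For given $\Gamma,\bar x,\gamma$, the outcome depends only on $T^kf$ and $L$.*

*(ii) $\mathbb P(\mathcal E_N)\to1$ if and only if*
$$\operatorname{vol}(A_N^0\cap B(0,R))\to0\quad\text{for every }R. \tag{11}$$
*For given $\Gamma,\bar x,\gamma$, this depends only on $T^{k_0}f$.*

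*Proof.* Part (i) follows from Theorem 5 and Lemma 4.

For (ii), let $W_N^0=W_N(0)$. This is a surjective linear image of $W_N$, so its steps are spread out in $\mathbb R^m$ and Lemma 3 applies to it. Repeat the proof of Theorem 5 with $k_0$, the constant polynomials and $W_N^0$. The bound (8) becomes
$$O(N^{1/2-\gamma(k_0+1)}+N^{-\gamma}\log N),$$
so we may take $\varepsilon_N=N^{-\eta}$ for some $\eta>0$. The right side of (10) still tends to zero. Consequently $\mathbb P(\mathcal E_N)-\mathbb P(W^0_N\notin A_N^0)\to0$. By (5), (6) and tightness, $\mathbb P(W^0_N\in A_N^0)\to0$ is equivalent to (11). $\square$

The construction of $V$ through $\nu$ is effective. If $\Gamma,\bar x,T^kf$ and $L$ are given by real algebraic numbers, quantifier elimination therefore decides (i) in finitely many steps.

Next we remove the prescribed rate. Write $\Gamma(x)=\{y:(x,y)\in\Gamma\}$, and consider the growth condition
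$$\operatorname{dist}(f(x),\Gamma(x))\ge c\|x-\bar x\|^p\quad\text{for }x\text{ near }\bar x. \tag{12}$$
For problem (1), it holds whenever the norm of the left side of (1) satisfies such a bound. In particular, it holds with $p=1$ at every isolated solution of an SEVLCP, where that side is locally positively homogeneous in $x-\bar x$. By the Łojasiewicz inequality, it holds for some $p$ at every isolated solution when $f$ is analytic and $\Gamma$ is closed.

**Theorem 7.** *Suppose (12) holds with $p\ge1$. Choose a rational $\gamma<1/(2p)$ so close to $1/(2p)$ that*
$$k=\lfloor3p\rfloor,\qquad l=\lfloor2p\rfloor,\qquad k_0=\lfloor p\rfloor,$$
*and suppose Assumptions 1–3 hold.*

*(i) If $\dim V\le d-3$, then w.p.1 problem (3) has solutions $x_N$ for all large $N$ with*
$$\|x_N-\bar x\|=O\big((N^{-1/2}\log N)^{1/p}\big).$$

*(ii) Otherwise there is $r>0$ such that, w.p.1, problem (3) has no solution in $B(\bar x,r)$ for infinitely many $N$.*

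*(iii) The distance from $\bar x$ to the solution set of (3) tends to zero in probability if and only if (11) holds.*

*Thus, for given $\Gamma$ and $\bar x$, almost sure convergence is determined by $T^{\lfloor3p\rfloor}f$ and $L$, and convergence in probability by $T^{\lfloor p\rfloor}f$.*

*Proof.* By the estimates preceding (8), w.p.1 and for all large $N$, every solution $\bar x+u$ of (3) near $\bar x$ satisfies
$$c\|u\|^p\le\|f_N(\bar x+u)-f(\bar x+u)\|\le N^{-1/2}\log N+C\|u\|^{k+1},$$
with $C$ deterministic. Since $k+1>p$, the last term can be absorbed on a fixed ball $\|u\|\le r$. Every solution in this ball then satisfies
$$\|u\|\le C(N^{-1/2}\log N)^{1/p}\le N^{-\gamma}.$$
Solvability in $B(\bar x,r)$ is therefore eventually equivalent to $\mathcal E_N$, and Theorem 6 applies. $\square$

For an SEVLCP satisfying Assumptions 1–3, the inequality $\dim V\le d-3$ is thus necessary and sufficient, at any isolated solution, for the conclusion sought in [1].

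**Corollary 8.** *Suppose Assumptions 1–3 hold for all orders $k,l$. Let $\gamma^*$ be the supremum of those $\gamma\in(0,1/2)$ for which (3) has a solution in $B(\bar x,N^{-\gamma})$ for all large $N$, with $\sup\emptyset=0$. Then $\gamma^*$ is w.p.1 equal to a deterministic rational number.*

*Proof.* If the first alternative of Theorem 6(i) fails for every rational $\gamma$, then $\gamma^*=0$ w.p.1. Otherwise fix a rational $\gamma_0$ for which it holds, and use its orders $k,l$ for all rational $\gamma\in[\gamma_0,1/2)$.

Replace the radius $t^{-\gamma}$ in (7) by a variable $r\in(0,1]$. The set of $v$ for which there is no solution shrinks as $r$ increases. Let $\pi$ denote a choice of the splitting, $O$, $R$ and $c$ in Lemma 4(b). Let $r_\pi(t)$ be the supremum of the radii for which the inequality in (b) holds at $t$ for all $y\in O$, again with $\sup\emptyset=0$. This function is semialgebraic in $(\pi,t)$.

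By (S1), either $r_\pi$ is eventually zero or $r_\pi(t)\sim a_\pi t^{-\beta_\pi}$. The graph of $r_\pi$ lies in the zero set of a nonzero polynomial in $(t,r)$ whose degree is bounded independently of $\pi$. Along the graph, two monomials of this polynomial must have the same order of growth. Hence $\beta_\pi$ is a ratio of bounded integers and takes only finitely many values.

Let $\beta$ be the least of these values, or $\infty$ if there are none. Condition (b) holds for $\gamma>\beta$ and fails for $\gamma<\beta$. By Lemma 4 and Theorem 5, $\beta\ge\gamma_0$ and $\gamma^*=\min\{\beta,1/2\}$ w.p.1. $\square$

## 3. Examples

We first show that positive definiteness cannot replace the test. We then show that the orders are optimal and that neither noise assumption can be dropped.

**Example 1.** Consider the SEVLCP with the positive definite matrices
$$M_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad M_2=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},$$
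and independent standard normal vectors $q_1,q_2$ with sample means $\widehat q_1^N,\widehat q_2^N$. Adding the first inequality of $M_1x+\widehat q_1^N\ge0$ to the second inequality of $M_2x+\widehat q_2^N\ge0$ gives
$$0\le x_1+x_2\le(\widehat q_1^N)_1+(\widehat q_2^N)_2$$
for every SAA solution. The same computation shows that $0$ is the unique true solution. The right side is negative infinitely often w.p.1, and the SAA problem then has no solution.

Theorem 3 of [1] therefore does not hold as stated. Its proof overlooks that the generalized Jacobian of a componentwise minimum can mix rows of different matrices.

**Example 2.** Third derivatives matter already for an ordinary complementarity problem in three variables. Let $\Gamma=\{(x,y):\min\{x,y\}=0\}$, $\bar x=0$, and
$$F(x,\xi)=\begin{pmatrix}1&-1&1\\2&-1&1\\2&-1&1\end{pmatrix}x+\begin{pmatrix}0\\0\\ \psi(x_3-x_2)\end{pmatrix}+\xi,$$
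where $\xi$ is standard normal and $\psi$ is smooth with $\psi(0)=0$. Take a rational $\gamma\in(3/8,1/2)$, so that $k=3$ and $k_0=1$.

Let $q$ be the sample mean of $\xi$, and put $s=x_3-x_2$. The first complementarity condition gives $x_1=\max\{0,-s-q_1\}$. The other two components of $f_N$ then equal
$$w_2=|s+q_1|-q_1+q_2,\qquad w_3=w_2+q_3-q_2+\psi(s).$$
The problem is solvable exactly when some $s$ satisfies $w_2,w_3\ge0$, with $w_3=0$ if $s>0$ and $w_2=0$ if $s<0$. One can then take $x_2=\max\{-s,0\}$ and $x_3=\max\{s,0\}$.

Let $\psi=0$. If $\min\{w_2,w_3\}\ge0$ at $s=0$, take $s=0$. Otherwise this minimum has a positive and a negative zero. Take the positive one if $q_3\le q_2$, and the negative one otherwise. So there is always a solution of norm $O(\|q\|)$. By Theorem 6, SAA solutions converging to $0$ exist w.p.1 for every smooth $\psi(s)=O(s^4)$.

Now let $\psi(s)=s^3$, and suppose $q_1>0>q_2$. The inequality $w_2\ge0$ forces $|s|\ge|q_2|$. If $s>0$, then $q_2-q_3\ge s^3$. If $s<0$, then $q_3-q_2\ge|s|^3$. Hence there is no solution at all when $W_N=\sqrt N q$ lies in
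$$\{v:\ v_1>0>v_2,\ |v_3-v_2|<|v_2|^3/N\}.$$
The critical set of this family has dimension two. By Lemma 4, the SAA problem is unsolvable infinitely often w.p.1. Nevertheless $\mathbb P(\mathcal E_N)\to1$, by Theorem 6(ii) and the case $\psi=0$.

**Example 3.** We show that both orders in Theorem 7 are optimal for every rational $p\ge1$. For $x\in\mathbb R^2$ put $a=\operatorname{sgn}(x_1)|x_1|^p$ and $b=|x_2|^p$, and let $\Gamma$ be the graph of
$$H(x)=\big(\max\{a,-2a\}-b,\ \ \operatorname{sgn}(a)\min\{|a|,b\}\big).$$
This map is continuous, positively homogeneous of degree $p$ and vanishes only at $0$. Hence $\|H(x)\|\ge c\|x\|^p$. It is also onto: with the sign of $a$ and the value of $\min\{|a|,b\}$ fixed, its first component takes every real value.

Let $\xi\in\mathbb R^3$ be standard normal, let $\bar x=0$, and consider
$$F^{(0)}=(\xi_1,\xi_2),\qquad F^{(1)}=\big(\xi_1,\ \xi_2-\tfrac12x_1^{\lfloor3p\rfloor}\big),\qquad F^{(2)}=\big(\xi_1,\ \xi_2-\xi_3x_1^{\lfloor2p\rfloor}\big).$$
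All three satisfy the hypotheses of Theorem 7. For $F^{(0)}$, SAA solutions always exist and tend to $0$ w.p.1. The map $F^{(1)}$ differs from $F^{(0)}$ only by a deterministic term of order $\lfloor3p\rfloor$, and $F^{(2)}$ only by a centered term of order $\lfloor2p\rfloor$.

For $F^{(1)}$ and $F^{(2)}$, the SAA problem has the form
$$\max\{a,-2a\}-b=\alpha,\qquad\operatorname{sgn}(a)\min\{|a|,b\}+\kappa x_1^j=\beta,$$
where $\lambda=j/p\in(1,3]$. Suppose $0<\alpha\le1$, $0<\kappa\le1/2$ and $\|x\|\le1$.

- If $a\ge0$, then $a\ge\alpha$, so $\beta\ge\kappa\alpha^\lambda$.
- If $a<0$ and $b\ge|a|$, then $\beta\le-|a|+\kappa|a|^\lambda\le0$.
- If $a<0$ and $b<|a|$, then $|a|=(\alpha+b)/2$, and the mean value theorem gives $\beta\le-b+\kappa(\alpha/2)^\lambda+3b/4\le\kappa\alpha^\lambda/2$.

So there is no solution in the unit ball when $\kappa\alpha^\lambda/2<\beta<\kappa\alpha^\lambda$.

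In (7) we have $(\alpha,\beta)=t^{-1/2}(v_1,v_2)$. For $F^{(1)}$, the excluded interval of $v_2$ has length $\frac14v_1^\lambda t^{(1-\lambda)/2}$, with $\lambda\le3$. For $F^{(2)}$, we have $\kappa=t^{-1/2}v_3$, and the length is $\frac12v_3v_1^\lambda t^{-\lambda/2}$, with $\lambda\le2$. In both cases the interval tends to $0$ and has length at least $c/t$, locally uniformly where the other coordinates are positive. Thus $\dim V\ge d-1$, and Theorem 7(ii) applies to both problems.

For $p=1$, the equation $H(x)=y$ is the vertical complementarity system
$$\min\{b-x_2,\ b+x_2\}=0,\qquad\min\{g-x_1,\ g+b\}=0,$$
$$\min\{b-x_1+y_1,\ b+2x_1+y_1\}=0,\qquad\min\{b-y_2,\ g-y_2\}=0$$
in the unknowns $(x_1,x_2,b,g)$. The orders three and two are therefore attained at isolated solutions of vertical complementarity problems in which some components are deterministic.

**Example 4.** Keep $\Gamma$ from Example 3 with $p=1$. Let $\psi(s)=\operatorname{sgn}(s)\exp(-1/s^2)$, with $\psi(0)=0$, and compare
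$$F=(\xi_1,\xi_2)\qquad\text{and}\qquad\widetilde F=(\xi_1,\ \xi_2-\psi(x_1)).$$
These maps have the same Taylor series at $0$. For $F$, SAA solutions converge to $0$ w.p.1 under every centered integrable law of $\xi$. For $\widetilde F$, there is no solution when the sample mean is $(\alpha,0)$ with $\alpha>0$. Indeed, the first equation forces $x_1\ne0$, and then $H_2(x)+\psi(x_1)\ne0$.

If $\xi$ is uniform on $\{(\pm1,0),(0,\pm1)\}$, such sample means occur infinitely often w.p.1 by Pólya's recurrence theorem, and only Assumption 3 fails. If $\xi_1$ is standard normal and $\xi_2=0$, they also occur infinitely often, and only Assumption 2 fails.

The examples use noise spaces $L$ of small dimension. We do not know whether a lower order than $\lfloor3p\rfloor$ suffices when $L$ contains all polynomials of degree at most $\lfloor2p\rfloor$.

## References

[1] J. Zhang, W.-B. Shan, H.-Y. Chi, Convergence analysis of SAA method for a stochastic extended vertical linear complementarity problem, *Int. J. Pure Appl. Math.*, **114** (2017), 603-609.

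[2] A. J. King, R. T. Rockafellar, Asymptotic theory for solutions in statistical estimation and stochastic programming, *Math. Oper. Res.*, **18** (1993), 148-162.

[3] G. Gürkan, A. Y. Özge, S. M. Robinson, Sample-path solution of stochastic variational inequalities, *Math. Program.*, **84** (1999), 313-333.

[4] A. Shapiro, D. Dentcheva, A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[5] X. Chen, A. Shapiro, H. Sun, Convergence analysis of sample average approximation of two-stage stochastic generalized equations, *SIAM J. Optim.*, **29** (2019), 135-161.

[6] M. S. Gowda, R. Sznajder, The generalized order linear complementarity problem, *SIAM J. Matrix Anal. Appl.*, **15** (1994), 779-795.

[7] T. Lew, R. Bonalli, M. Pavone, Sample average approximation for stochastic programming with equality constraints, arXiv:2206.09963.

[8] H. D. Nguyen, J. Westerhout, X. Guo, On rates of convergence for sample average approximations without smoothness, arXiv:2604.25153.

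[9] T.-C. Kuo, Characterizations of v-sufficiency of jets, *Topology*, **11** (1972), 115-131.

[10] K. Itô, H. P. McKean, Potentials and the random walk, *Illinois J. Math.*, **4** (1960), 119-132.

[11] K. Uchiyama, Wiener's test for random walks with mean zero and finite variance, *Ann. Probab.*, **26** (1998), 368-376.

[12] T. Kaiser, Dirichlet regularity of subanalytic domains, *Trans. Amer. Math. Soc.*, **360** (2008), 6573-6594.

[13] G. Comte, J.-M. Lion, J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, *Illinois J. Math.*, **44** (2000), 884-888.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[15] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[16] Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, Berlin, 2004.

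[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York, 1971.
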